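# ASYMPTOTICALLY MINIMAX LOCALIZATION OF A CENTERED PLANAR SOURCE VIA CORRECTED AVERAGING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how accurately a source inside a planar field of $n$ uniformly placed sensors can be located under two moment assumptions. Every sufficiently small top fraction of the readings comes from positions centered at the source, and these positions have at most $\kappa$ times the moment of inertia of a disc of the same area. For fixed $\kappa>1$ the minimax mean squared error is asymptotic to $(\kappa-1)/(\pi n\log n)$. Among averages whose weights depend only on the readings, it is asymptotic to $\kappa/(\pi n\log n)$. Explicit rank-based estimators attain both limits without knowing $\kappa$. The same constants hold for centrally symmetric power-law sources in bounded noise, when the unknown angular gain has mean one, variance at most $\kappa-1$ and a bounded exponential moment. If the sensors share a threshold quantizer, on the order of $\log n$ levels are necessary to keep the rate, and that many suffice when suitably placed.

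## 1. LOCALIZATION VIA CORRECTED AVERAGING

A sensor network often has to find a source whose power, radiation pattern and channel are all unknown. In [1], Rabbat, Nowak and Bucklew combine the sensor positions $x_j$ and readings $y_j$ in the kernel average

$$\hat\theta=\frac{\sum_j x_j\,g(y_j)}{\sum_j g(y_j)}.\tag{1}$$

For an isotropic source and a fixed kernel they obtain a variance asymptotic to $c(g)/n$, and they suggest minimizing $c(g)$. They also point out that the method still applies when the energy is merely symmetric, or centered, about the source. Wang et al. [2] approximate the error distribution of such a weighted centroid under shadowing and observe that random placement increases the error. Tohidi et al. [3] counter this effect by selecting a balanced subset of sensors. For isotropic sources with unknown decay, Patra et al. [4] give a $\sqrt n$-consistent estimator, and Chen and Mitra [5] obtain noiseless squared errors of order $n^{-3/2}$ or better under regularity conditions. Huang et al. [6] and Bergel and Noam [7] study Cramér–Rao bounds for random networks with a specified channel. Ma and Xia [8] analyze averages that also use angles of arrival. We know of no earlier matching upper and lower bounds for an unknown anisotropic source or an unknown fading law.

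This paper asks how far (1) can be improved, by a better kernel or by any other method, without losing its robustness. The pairs $(x_j,y_j)$, $j=1,\dots,n$, are independent copies of $(x,y)$, where $x$ is uniform on the unit square and $y$ is real. As in the experiments of [1], the source location $\theta$ lies in $\Theta=[0.4,0.6]^2$. We call $\theta$ together with the law of $(x,y)$ a *field*. Write

$$v=x-\theta,\qquad V=\pi\|v\|^2,\qquad \ell=\log n,\qquad \varepsilon_n=(\log \ell)/\ell .$$

The disc $\{V\le 1/2\}$ lies inside the square. The variable $V$ is less than 3, and its density is at most 1, with equality on $[0,1/2]$.

Let $U$ be the fraction of readings stronger than $y$, with ties broken at random. Formally, $U=\mathbb P(y'>y\mid y)+\xi\,\mathbb P(y'=y\mid y)$, where $y'$ is an independent copy of $y$ and $\xi$ is an independent uniform variable on $[0,1]$. Then $U$ is uniform on $[0,1]$. The class $\mathcal F(\kappa,p_0)$ consists of the fields for which

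$$\mathbb E[v\,1_{\{U\le p\}}]=0,\qquad \mathbb E[V1_{\{U\le p\}}]\le \kappa p^2/2\qquad(0<p\le p_0).\tag{2}$$

The first condition makes averages of the strong sensors unbiased, and the second controls their variance. Necessarily $\kappa\ge1$, and $\kappa=1$ corresponds to level sets that are discs. Anisotropy, fading and noise enter only through (2).

By an *average* we mean an estimator $\sum_j c_jx_j$ with $\sum_jc_j=1$, whose weights are arbitrary functions of $(y_1,\dots,y_n)$. This includes (1) with any kernel depending on $n$, taking equal weights if the denominator vanishes. For a class $\mathcal C$ of fields, let

$$R_n(\mathcal C)=\inf_{\hat\theta}\sup_{\mathcal C}\mathbb E\|\hat\theta-\theta\|^2,$$

and let $R_n^{\rm av}(\mathcal C)$ be the same infimum over averages only. Our main result is that, for fixed $\kappa>1$ and $0<p_0\le1/(4\kappa)$,

$$R_n^{\rm av}(\mathcal F(\kappa,p_0))=\frac{\kappa+O(\varepsilon_n)}{\pi n\log n},\qquad R_n(\mathcal F(\kappa,p_0))=\frac{\kappa-1+O(\varepsilon_n)}{\pi n\log n}.\tag{3}$$

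Thus better weights gain a factor of order $\log n$ over a fixed kernel. Allowing every other estimator gains a further factor of exactly $\kappa/(\kappa-1)$.

To motivate the estimators, take a noiseless isotropic source and regard $g$ as a function of $V$. The constant of [1] becomes $c(g)=\int Vg^2\,dV/\big(\pi(\int g\,dV)^2\big)$. For $g=1/\max(V,\delta)$ on $[0,1/2]$, it is asymptotic to $1/(\pi\log(1/\delta))$ as $\delta\to0$, so no fixed kernel is best. The rank of a sensor is about $nV$, which suggests weights inversely proportional to rank. Put

$$K=\lfloor n/\ell^2\rfloor,\qquad a_k=k^{-1}1_{\{k\le K\}},\qquad H=\sum_k a_k=\ell+O(\log\ell).$$

Let $x_{[k]}$ be the position with the $k$th strongest reading, and define

$$\hat\theta_1=\frac1H\sum_k a_kx_{[k]}.\tag{4}$$

Tied sensors share their weights equally.

Part of the error of $\hat\theta_1$ is due only to where the sensors fell. The network knows its own positions, so it can compute the error that a similar average would make for an isotropic source at $\hat\theta_1$, and subtract it. Let $\Pi$ be the projection onto $\Theta$, and set

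$$h(V)=\frac{(1-2V)_+^2}{\ell+nV},\qquad \psi(v)=v\,h(\pi\|v\|^2),\qquad T(t)=\sum_j\psi(x_j-t).$$

The corrected estimator is

$$\hat\theta_2=\Pi\Big(\hat\theta_1-\frac1H\,T(\Pi\hat\theta_1)\Big).\tag{5}$$

Several ingredients are classical. Inverse-square weights in the plane appear in the Hilbert kernel estimate [9], and the correction is a control variate. Logarithmic gains from a barely divergent Fisher information are treated in [10]. Our lower bound applies the van Trees inequality [11] to the gamma law, which is known to minimize information about scale when two moments are fixed [12]. The contribution here is that (5) meets this bound, constant included, uniformly over a class described only by (2).

## 2. DECENTRALIZED COMPUTATION

Once each node knows $n$ and its own weight, both (4) and $T(\Pi\hat\theta_1)$ are sums of locally available vectors. Each can be computed by a consensus algorithm such as that of [13]. No optimization is involved.

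The weights can also be found by averaging. If the readings are quantized with $L$ common thresholds, their histogram is a network average of vectors of length $L+1$. Each node obtains its weight from this histogram and its own level. Three consensus computations therefore produce $\hat\theta_2$. Section 4.3 determines how large $L$ must be. In the analysis we treat consensus as exact.

## 3. UPPER BOUNDS

Throughout, $n$ is sufficiently large, and the constants $C$ and $c$ may change from line to line.

### 3.1. General Fields

**Theorem 1** *There is an absolute constant $C$ such that, for $\kappa\ge1$, $2/\ell^2\le p_0\le1$ and every field in $\mathcal F(\kappa,p_0)$,*

$$\mathbb E\|\hat\theta_1-\theta\|^2\le\frac{\kappa+C\kappa\varepsilon_n}{\pi n\ell},\qquad \mathbb E\|\hat\theta_2-\theta\|^2\le\frac{\kappa-1+C\kappa\varepsilon_n}{\pi n\ell}.$$

Remark: The correction is computed for an isotropic source, yet it helps in every field. The reason is that $nVh(V)$ is close to 1 over nearly all scales. Its covariance with the error of $\hat\theta_1$ therefore does not depend, to leading order, on where the strong sensors lie.

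We first show that it matters little where the correction is evaluated.

**Lemma 1** *With probability at least $1-n^{-2}$, the map $T$ is $C$-Lipschitz on $\Theta$, for an absolute constant $C$.*

Proof: The Jacobian of $\psi$ is $\psi'(v)=h(V)I+2\pi h'(V)vv^{\mathsf T}$. Its norm is at most $h+2V|h'|\le4/(\ell+nV)$. For $t\in\Theta$, the support of $\psi(\cdot-t)$ lies inside the square, so $\mathbb E\psi'(x-t)=\int\psi'=0$.

Each entry of the Jacobian $T'(t)$ is thus a sum of independent centered terms bounded by $4/\ell$. Their total variance is at most

$$16n\int_0^\infty(\ell+nV)^{-2}\,dV=16/\ell .$$

By Bernstein's inequality, the entry exceeds 48 in absolute value with probability at most $2n^{-14}$. Take a union bound over the four entries and a grid in $\Theta$ of mesh $n^{-3}$, which has at most $n^6$ points. Since $|h'|\le Cn$ and $h'$ is $Cn^2$-Lipschitz, $T'$ is $Cn^3$-Lipschitz. The bound therefore extends to all of the convex set $\Theta$. ∎

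Proof of Theorem 1: Let $r_j$ be the rank of $U_j$ in increasing order, and put

$$I_j=1_{\{U_j\le p_0\}},\qquad b_j=a_{r_j}I_j,\qquad S=\sum_jb_jv_j .$$

Let $G$ be the event that the order statistic $U_{(K)}$ is at most $p_0$. Since $np_0\ge2K$, Chernoff's bound gives $\mathbb P(G^c)\le e^{-K/4}\le n^{-2}$. On $G$ we have $b_j=a_{r_j}$ for all $j$.

We begin with a moment inequality. Fix $k\le K$ and condition on $U_{(k+1)}=p$. The $k$ sensors of lower rank, taken in random order, are then independent copies of a sensor conditioned on $U<p$. By (2), each has conditional mean of $V_jI_j$ at most $\kappa p/2$. Since $\mathbb EU_{(k+1)}=(k+1)/(n+1)$,

$$\mathbb E\sum_jV_jI_j1_{\{r_j\le k\}}\le\frac{\kappa}{n}\cdot\frac{k(k+1)}2=\frac\kappa n\sum_{i\le k}i .$$

The sequences $(a_i^2)$ and $(a_i)$ are nonnegative combinations of the sequences $(1_{\{i\le k\}})_i$, $k\le K$. Hence

$$\mathbb E\sum_jb_j^2V_j\le\frac{\kappa H}{n},\qquad \mathbb E\sum_jb_jV_j\le\frac{\kappa K}{n}\le\kappa.\tag{6}$$

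Next condition on $U_1,\dots,U_n$. The $b_j$ are then fixed and the $v_j$ are independent. By (2), $v_j$ has conditional mean zero whenever $b_j\ne0$. All terms involving two different sensors vanish, so

$$\pi n\,\mathbb E\|S\|^2\le\kappa H,\qquad \pi n\,\mathbb E\,[S\cdot T(\theta)]=\mathbb E\sum_jb_j\,nV_jh(V_j).\tag{7}$$

With $\eta_j=\ell/(\ell+nV_j)$, we have

$$nV_jh(V_j)=(1-2V_j)_+^2(1-\eta_j)\ge1-4V_j-\eta_j .$$

Note that $\eta_j\le1$ and $\mathbb E\sum_j\eta_j^2\le\ell$. Separate the ranks up to $\ell$ and apply Cauchy–Schwarz to the rest:

$$\mathbb E\sum_jb_j\eta_j\le\sum_{k\le\ell}\frac1k+\Big(\ell\sum_{k>\ell}\frac1{k^2}\Big)^{1/2}\le\log\ell+3 .$$

Also $\mathbb E\sum_jb_j\ge H\,\mathbb P(G)\ge H-1$. Together with (6), these bounds give

$$\pi n\,\mathbb E\,[S\cdot T(\theta)]\ge H-\log\ell-4-4\kappa.\tag{8}$$

The terms of $T(\theta)$ are independent, and they are centered because $\psi$ is odd. Thus

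$$\pi n\,\mathbb E\|T(\theta)\|^2=n^2\int_0^{1/2}Vh(V)^2\,dV\le\int_0^{1/2}\frac{n\,dV}{\ell+nV}\le\ell.\tag{9}$$

Combining (7)–(9) yields

$$\pi n\,\mathbb E\|S-T(\theta)\|^2\le(\kappa-1)\ell+C\kappa\log\ell.\tag{10}$$

It remains to return to the estimators. Write $\|X\|_2=(\mathbb E\|X\|^2)^{1/2}$ and $\Delta=H(\hat\theta_1-\theta)$. Sharing weights among ties makes $\Delta$ the conditional expectation of $\sum_ja_{r_j}v_j$ given the data. That sum differs from $S$ by at most $H1_{G^c}$ in norm. By Jensen's inequality,

$$\|\Delta\|_2\le\|S\|_2+H/n,\qquad \|\Delta-T(\theta)\|_2\le\|S-T(\theta)\|_2+H/n .$$

The first inequality and (7) prove the claim for $\hat\theta_1$.

Projection onto $\Theta$ does not increase the distance to $\theta$. So, on the event of Lemma 1,

$$H\|\hat\theta_2-\theta\|\le\|\Delta-T(\theta)\|+C\|\Delta\|/H .$$

The two terms have $L^2$ norms $O(\sqrt{\kappa\ell/n})$ and $O(\sqrt{\kappa/(n\ell)})$. The second therefore adds only $O(\kappa/n)$ to the mean square of the right side. The complement of the event adds at most $n^{-2}$ to the risk. Applying (10) and dividing by $H^2$ completes the proof. ∎

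### 3.2. Power-Law Sources with Noise

We now insert a gain $A\ge0$ into the signal strength model of [1]:

$$y=\alpha\,(A/V)^{\beta/2}+w.\tag{11}$$

Here $\alpha,\beta>0$, and the noise $w\in[0,u]$ is independent of $(x,A)$. We allow two kinds of gain.

- Under *fading*, $A$ is independent of $x$, and $\langle\cdot\rangle$ denotes expectation over its law.
- For a *symmetric pattern*, $A$ is a measurable function of the direction of $v$ that takes equal values in opposite directions. Then $\langle\cdot\rangle$ denotes the uniform average over directions.

In both cases we assume, for some $\lambda>0$,

$$\langle A\rangle=1,\qquad\langle A^2\rangle\le\kappa,\qquad\langle e^{\lambda A}\rangle\le2.\tag{12}$$

**Theorem 2** *Fix $\alpha,\beta,u,\lambda$ and $\kappa\ge1$. In model (11), uniformly over $\theta\in\Theta$ and gains satisfying (12),*

$$\mathbb E\|\hat\theta_1-\theta\|^2\le\frac{\kappa+o(1)}{\pi n\ell},\qquad \mathbb E\|\hat\theta_2-\theta\|^2\le\frac{\kappa-1+o(1)}{\pi n\ell}.$$

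The edge of the square can spoil the exact centering in (2), so we first give the signal a finite range. Let $B\in[1/3,1/2]$ be independent of everything else. Put $Z=V/A$ if $V\le B$, and $Z=\infty$ otherwise. The *range-limited* reading is $\alpha Z^{-\beta/2}+w$. We let $\langle\cdot\rangle$ average over $B$ as well.

**Lemma 2** *If $w=0$, $\langle A\rangle=1$ and $\langle A^2\rangle\le\kappa$, then the range-limited field lies in $\mathcal F(\kappa,1/(4\kappa))$.*

Proof: The event $\{Z\le s\}$ equals $\{V\le W\}$, where $W=\min(sA,B)$. It lies in the disc $\{V\le1/2\}$ and is invariant under $v\mapsto-v$, so it is centered. On that disc, $V$ is uniform and independent of $(A,B)$. Therefore

$$p(s):=\mathbb P(Z\le s)=\langle W\rangle=s(1-d),\qquad \mathbb E[V1_{\{Z\le s\}}]=\tfrac12\langle W^2\rangle\le\tfrac12\kappa s^2,\tag{13}$$

where $d=\langle(A-B/s)_+\rangle$. The inequality $(A-b)_+\le A^2/(4b)$ gives $d\le3\kappa s/4$.

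Suppose $s\le1/(3\kappa)$, so that $B/s\ge\kappa$. Using $(A^2-b^2)_+\ge2b(A-b)_+$, we obtain

$$\langle W^2\rangle\le s^2(\kappa-2\kappa d)\le\kappa\,p(s)^2 .$$

Finally, $p$ is continuous, $p(0)=0$ and $p(1/(3\kappa))\ge1/(4\kappa)$. Since $\{U\le p(s)\}=\{Z\le s\}$ almost surely, (2) follows. ∎

Proof of Theorem 2: First let $y$ be the range-limited reading with $B=1/2$, noise included. For $t>u$, the event $\{y\ge t\}$ lies in the disc and is centered, and its probability is continuous in $t$. Moreover,

$$\{Z\le s\}\subseteq\{y\ge t\}\subseteq\{Z\le s'\},\qquad s=(\alpha/t)^{2/\beta},\quad s'=(\alpha/(t-u))^{2/\beta}.$$

Let $t_n=\alpha(\ell^2/3)^{\beta/2}$. By (13), $\mathbb P(y\ge t_n)\ge2/\ell^2$. Uniformly for $t\ge t_n$, we have $s'/s\to1$ and $p(s)/s\to1$, so

$$\mathbb E[V1_{\{y\ge t\}}]\le\tfrac12\kappa s'^2\le\tfrac12(\kappa+o(1))\,\mathbb P(y\ge t)^2 .$$

This field thus belongs to $\mathcal F(\kappa+o(1),2/\ell^2)$, and Theorem 1 applies to it.

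Now remove the range limit. With probability at least $1-n^{-2}$, at least $K$ sensors in the disc read $t_n$ or more. A sensor outside the disc can do so only if $A\ge\ell^2/7$. The direction of $v$ has at most three times the uniform density. By (12), the probability that any sensor has so large a gain is at most $6ne^{-\lambda\ell^2/7}\le n^{-2}$. The estimators therefore agree in the two models except with probability $2n^{-2}$, and their errors are bounded. ∎

## 4. LOWER BOUNDS

### 4.1. The Case of Fading

Fix $\kappa>1$ and put $m=1/(\kappa-1)$. Let $w=0$, and let the fading gain $A$ be gamma distributed with shape $m$ and mean 1, so that $\langle A^2\rangle=\kappa$. Since $(1-z)^{-1}\le4^z$ on $[0,1/2]$,

$$\langle e^{\lambda A}\rangle=(1-\lambda/m)^{-m}\le4^\lambda<2\qquad(0<\lambda\le1/(2\kappa)).\tag{14}$$

We call (11) with this gain the *plain channel*. For $\beta=2$ it is free-space propagation with Nakagami-$m$ fading, where we allow any $m>0$. Rayleigh fading is the case $m=1$.

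The *tapered channel* is the range-limited version with

$$\omega(V):=\mathbb P(B\ge V)=\cos^2\big(3\pi(V-\tfrac13)\big)\qquad(\tfrac13\le V\le\tfrac12).$$

For the plain channel we set $\omega\equiv1$ and $Z=V/A$. In both channels, observing $y$ is equivalent to observing $Z$.

**Theorem 3** *In either channel, even if its parameters are known, every estimator satisfies*

$$\sup_{\theta\in\Theta}\mathbb E\|\hat\theta-\theta\|^2\ge\frac{\kappa-1-C\varepsilon_n}{\pi n\ell},$$

*and every average satisfies, at each $\theta\in\Theta$,*

$$\mathbb E\|\hat\theta-\theta\|^2\ge\frac{\kappa-C\varepsilon_n}{\pi n\ell}.$$

*The constant $C$ depends only on $\kappa$. Both bounds also hold for randomized procedures, and hence when independent noise is added to the readings.*

Remark: By Lemma 2, the tapered channel lies in $\mathcal F(\kappa,p_0)$ for $p_0\le1/(4\kappa)$. Theorems 1 and 3 therefore prove (3). By (14), Theorem 2 applies to the plain channel. There, to first order, $\hat\theta_2$ has the same worst-case risk as the best estimator that is told $\alpha$, $\beta$ and $m$.

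The mean Fisher information of a sensor is infinite in these channels. The next lemma removes the divergence. Put $\delta=1/(n\ell)$.

**Lemma 3** *Suppose the reading has conditional density $f(y\mid V)$ with respect to a fixed measure, and $Vf(y\mid V)$ is Lipschitz in $V\in(0,3]$ for each $y$. Suppose the score $\partial_V\log f$ has mean zero and variance $J(V)$. Then every estimator, randomized or not, satisfies*

$$\sup_{\theta\in\Theta}\mathbb E\|\hat\theta-\theta\|^2\ge\frac{1-1/\ell}{\pi n(\mathcal J+2)},\qquad \mathcal J=\int_0^3\min(1,V/\delta)\,VJ(V)\,dV .$$

Proof: Let $\chi(v)^2=\min(1,V/\delta)$ and $\tau=1-\delta/2$. For each $\theta\in\Theta$, the function

$$\tilde f_\theta(x,y)=\chi(x-\theta)^2f(y\mid V)/\tau$$

is a probability density, and it is Lipschitz in $\theta$. Since $f\ge\tau\tilde f_\theta$, the true risk is at least $\tau^n$ times the risk for $n$ samples from $\tilde f_\theta$.

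The score of $\tilde f_\theta$ is the sum of two centered, uncorrelated terms, one from $\chi^2$ and one from $f$. We have $\int\|\nabla\chi\|^2=\pi$ and $\|\nabla_\theta V\|^2=4\pi V$. The information matrix of one sample therefore satisfies

$$\operatorname{tr}I(\theta)=\frac1\tau\Big(4\int\|\nabla\chi\|^2dx+4\pi\int\chi^2\,VJ(V)\,dx\Big)\le\frac{4\pi(1+\mathcal J)}{\tau}.$$

Take a product of squared-cosine priors on $\Theta$. It vanishes on the boundary and has a finite information matrix $I^0$. The van Trees inequality [11] states that the Bayes mean squared error in coordinate $i$ is at least $1/(n\,\mathbb EI_{ii}(\theta)+I^0_{ii})$. Since $1/a+1/b\ge4/(a+b)$, the true Bayes risk is at least

$$\frac{4\tau^n}{4\pi n(1+\mathcal J)/\tau+\operatorname{tr}I^0}\ge\frac{\tau^{n+1}}{\pi n(\mathcal J+2)}.$$

Finally, $\tau^{n+1}\ge1-1/\ell$. ∎

Proof of Theorem 3: Given $V$, the variable $Z$ is infinite with probability $1-\omega(V)$. On $(0,\infty)$ it has density

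$$\omega(V)\,\frac{m^m}{\Gamma(m)}\,V^m s^{-m-1}e^{-mV/s}.\tag{15}$$

Given $Z<\infty$, the score in $V$ is $m(1-A)/V$, which has variance $m/V^2$. In the tapered channel, the indicator of $Z<\infty$ adds information $\omega'^2/(\omega(1-\omega))=36\pi^2$ on $(1/3,1/2)$. Hence $J(V)\le m/V^2+36\pi^2$, and

$$\mathcal J\le m+m\log(3/\delta)+C=m(\ell+\log\ell)+O(1).$$

Lemma 3 gives the first claim.

For the second, let $\sigma^2(s)$ be the trace of the covariance of $x$ given $Z=s$. Given the readings, the positions are independent and the weights are fixed. The conditional mean squared error of an average is thus at least

$$\sum_jc_j^2\sigma^2(Z_j)\ge1/\Sigma,\qquad \Sigma=\sum_j\sigma^{-2}(Z_j).$$

By (15), the density of $x$ given $Z=s$ is proportional to $\omega(V)V^me^{-mV/s}$ on the square. Its restriction to $\{V\le1/3\}$ is centered at $\theta$, so

$$\pi\sigma^2(s)\ge\mathbb E[V1_{\{V\le1/3\}}\mid Z=s]\ge\frac{\int_0^{1/3}V^{m+1}e^{-mV/s}\,dV}{\int_0^\infty V^me^{-mV/s}\,dV}\ge\kappa s\Big(1-\frac{3(m+2)}m\,s\Big).$$

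The last step is Markov's inequality for a gamma variable of shape $m+2$.

Let $s_0=m/(6(m+2))$. For $s\ge s_0$, the conditional density of $x$ is bounded by a constant depending only on $m$. In the tapered channel this also holds for $s=\infty$, because $\mathbb P(Z=\infty)\ge1/2$. A planar density bounded by $M$ has covariance trace at least $1/(2\pi M)$. Thus $\sigma^2(s)\ge c$ for $s\ge s_0$.

Integrating (15) over $V$ shows that $Z$ has density at most 1 on $(0,\infty)$. The event $D=\{\min_jZ_j>\delta\}$ therefore has probability at least $1-1/\ell$, and

$$\mathbb E[\Sigma1_D]\le n\,\mathbb E[\sigma^{-2}(Z)1_{\{Z>\delta\}}]\le n\Big(\frac\pi\kappa\log\frac1\delta+C\Big).$$

Cauchy–Schwarz gives $\mathbb E[1/\Sigma]\ge\mathbb P(D)^2/\mathbb E[\Sigma1_D]$, which proves the second claim. ∎

### 4.2. The Case of No Fading

The only randomness in the readings of [1] is additive noise. We now show that a deterministic symmetric source can be as hard to locate as a fading one. Fix $\alpha$, $\beta$ and a noise law on $[0,u]$, where $u=0$ is allowed. Let $\mathcal S$ be the class of fields (11) with $\theta\in\Theta$ and a symmetric pattern satisfying (12).

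**Theorem 4** *For fixed $\kappa>1$ and $0<\lambda\le1/(2\kappa)$,*

$$\lim_{n\to\infty}\pi n\log n\;R_n^{\rm av}(\mathcal S)=\kappa,\qquad \lim_{n\to\infty}\pi n\log n\;R_n(\mathcal S)=\kappa-1 .$$

Remark: Polynomial improvements of the kind obtained in [5] for isotropic sources are thus impossible over this symmetric class, even with no noise and a known decay exponent.

Proof: Theorem 2 gives the upper bounds. For the lower bounds, choose $\kappa'\in(1,\kappa)$ and put $m=1/(\kappa'-1)$. Fix $n$, an estimator and $\theta$.

Divide the directions into $N$ equal pairs of opposite sectors. Draw independent gamma variables $G_1,\dots,G_N$ of shape $m$ and mean 1, and let $\bar G$ be their average. Give the $i$th pair the gain $G_i/\bar G$. This pattern has mean exactly 1. By the law of large numbers and (14), it satisfies (12) with probability tending to 1 as $N\to\infty$.

With probability tending to 1, the $n$ sensors lie in distinct sector pairs. Given such positions, their gains are $n$ coordinates of a scaled Dirichlet vector, with density

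$$\frac{\Gamma(Nm)}{\Gamma((N-n)m)\,N^{nm}}\Big(1-\frac1N\sum_jz_j\Big)_+^{(N-n)m-1}\prod_{j=1}^n\frac{z_j^{m-1}}{\Gamma(m)}.$$

This converges pointwise to the density of $n$ independent gamma gains. By Scheffé's lemma, the law of the data under the random pattern converges in total variation to its law under the plain channel with parameter $\kappa'$ and added noise.

Truncate the loss at $M$, let $N\to\infty$, and then let $M\to\infty$. It follows that the supremum of the risk at $\theta$ over admissible patterns is at least the risk at $\theta$ in that channel. Now apply Theorem 3, let $n\to\infty$, and let $\kappa'\uparrow\kappa$. ∎

### 4.3. The Case of Quantized Readings

Robustness to quantization is one of the advantages that [1] claims for averaging. Suppose each sensor reports only which of $L\ge1$ thresholds $t_1<\dots<t_L$ its reading exceeds. The thresholds are nonrandom and common to all sensors, but may depend on $n$. Positions are still known exactly.

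**Theorem 5** *(a) In the tapered channel, for any thresholds and any estimator, $\sup_\theta\mathbb E\|\hat\theta-\theta\|^2\ge c/(nL)$, where $c>0$ depends only on $\kappa$.*

*(b) For a field in $\mathcal F(\kappa,p_0)$, put $p_i=\mathbb P(y>t_i)$. Suppose that $2/\ell^2\le p_1\le p_0$, that $p_L\le n^{-3}$, and that $p_i\le q\,p_{i+1}$ for $1\le i<L$. Then the bounds of Theorem 1 hold for the quantized readings, with $\kappa$ replaced by $\kappa(1+q)^2/(4q)$.*

Remark: If the upper tail of $y$ is continuous and known, as in the tapered channel, thresholds at geometric quantiles give $q=n^{3/(L-1)}$. In that channel the rate $1/(n\log n)$ is therefore attainable exactly when $L$ is at least of order $\log n$. This is about $\log_2\log n$ bits per sensor. The constant $\kappa-1$ is retained if $L/\log n\to\infty$. With a fixed number of thresholds, no estimator improves on the order $1/n$ of [1].

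Proof: (a) We may also reveal whether $Z=\infty$, which adds $O(1)$ to $\mathcal J$. The thresholds divide the values of $\log(V/A)$ into at most $L+1$ intervals. Let $\gamma(t)\propto e^{mt-me^t}$ be the density of $\log A$, and put $z=\log V$. An interval $(a,b)$ has probability $P(z)=\int_{z-b}^{z-a}\gamma$. Since $P'$ is bounded, the hypotheses of Lemma 3 hold. The interval contributes at most $\int_{\mathbb R}P'^2/P\,dz$ to $\mathcal J$.

If $b-a\le1$, Cauchy–Schwarz gives $P'^2/P\le\int_{z-b}^{z-a}\gamma'^2/\gamma$. Because $\int\gamma'^2/\gamma=m$, the contribution is at most $m$.

If $b-a>1$, we use $P'^2\le\gamma(z-a)^2+\gamma(z-b)^2$, omitting infinite endpoints. Since $(\log\gamma)'(t)=m(1-e^t)$, the density $\gamma$ changes by a bounded factor within distance $1/(1+e^t)$ of $t$. Hence $P(z)\ge c\,\gamma(t)/(1+e^t)$ at each finite endpoint $t\in\{z-a,z-b\}$. The contribution is at most $(2/c)\int\gamma(t)(1+e^t)\,dt=4/c$.

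Thus $\mathcal J\le CL$, and Lemma 3 proves (a).

(b) Consider the auxiliary field that leaves readings above $t_L$ intact and quantizes the others, preserving their order. Its estimates agree with the fully quantized ones except with probability $np_L\le n^{-2}$.

For this field, the two expectations in (2) are unchanged for $p\le p_L$ and at each $p=p_i$. Between consecutive $p_i$ they are linear in $p$, because ties are broken at random. Centering is therefore preserved. The chord of $p^2$ over $[a,qa]$ satisfies

$$(1+q)ap-qa^2\le\frac{(1+q)^2}{4q}\,p^2,$$

and the factor on the right increases with $q\ge1$. The auxiliary field thus lies in $\mathcal F(\kappa(1+q)^2/(4q),\,p_1)$, and Theorem 1 applies. ∎

## 5. EXAMPLES

Table 1 evaluates Theorem 2 with $\kappa=\langle A^2\rangle$ for several sources and channels. The entries are calculated constants, not simulation results. The same two estimators are used in every row.

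| Source or channel | $\hat\theta_1$ | $\hat\theta_2$ |
|---|---|---|
| Isotropic, no fading, any $\beta$ | $1$ | $0$ |
| Elliptical level sets with axes $2:1$, any $\beta$ | $5/4$ | $1/4$ |
| Squared-cosine power pattern, $\beta=2$ | $3/2$ | $1/2$ |
| Rayleigh fading, $\beta=4$ | $4/\pi$ | $4/\pi-1$ |
| Nakagami-$m$ fading, $\beta=2$ | $1+1/m$ | $1/m$ |

**Table 1.** Upper bounds on $\limsup_n\pi n\log n\cdot\mathbb E\|\hat\theta-\theta\|^2$ in bounded additive noise.

In the last row, Theorem 3 shows that the first entry is optimal among averages and the second is minimax among all estimators. For example, under free-space Rayleigh fading the correction asymptotically halves the error of the best possible kernel. For the other rows, taken individually, we claim only the upper bounds.

## 6. DISCUSSION

For centered sources with $\kappa>1$, the averaging principle of [1] achieves the minimax rate once its weights are chosen as reciprocal ranks. One more average achieves the minimax constant. The logarithmic gain does not extend to three dimensions. In the plain channel a sensor carries information of trace $4m/\|v\|^2$, which is integrable over a cube, so the van Trees inequality gives a lower bound of order $1/n$ there.

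The results have several limits. The remainder $\log\log n/\log n$ decays slowly, so the constants need not describe small networks. We assume uniform deployment and independent sensors, and condition (2) fails if readings saturate near the source. The hard patterns in Theorem 4 depend on $n$ and have many narrow lobes, so that theorem does not rule out faster rates for smooth patterns. For $\kappa=1$ we prove only that $\hat\theta_2$ has error $o(1/(n\log n))$. We also leave open the exact minimax constant when the number of thresholds is proportional to $\log n$.
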